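# THE NUMBER OF NEURONS NEEDED FOR UNIFORM SIMULTANEOUS APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $N(k,d)$ be the least number of neurons with which feedforward networks approximate every function in $C^k([-1,1]^d)$, $d\ge2$, together with its derivatives up to order $k$, uniformly and to any accuracy. We allow any depth, skip connections, weights of any size and arbitrary $C^k$ activation functions. We prove that $N(k,d)\sim d^k/(k\cdot k!)$ as $d\to\infty$ for each fixed $k\ge3$, that $N(2,d)$ has order $d^2$, and that $d\le N(1,d)\le Cd\log d$. One specially constructed analytic sigmoid attains $N(k,d)$ for all $k$ and $d$. Every smooth staircase activation attains the same upper bounds up to a factor depending only on $k$. The earlier fixed-size networks for this problem have size exponential in $d$.

AMS Mathematics Subject Classification: 41A28, 41A30, 41A63, 68T07

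Key words and phrases: Simultaneous approximation, fixed-size network, Kolmogorov superposition, complexity

## 1. Introduction

We ask how many neurons a feedforward network needs in order to approximate a function and its derivatives at the same time. A network with $N$ neurons and input $x\in\mathbb R^d$ computes

$$z_i=\psi_i\big(A_i(x,z_1,\dots,z_{i-1})\big)\quad(1\le i\le N),\qquad F(x)=A_{N+1}(x,z_1,\dots,z_N),\tag{1.1}$$

where the $A_i$ are real affine functions and the $\psi_i$ are activation functions. This form covers every depth and every pattern of connections.

For one hidden layer, the density problem was settled by Leshno, Lin, Pinkus and Schocken [6], and X. Li [8] treated derivatives. Mhaskar [10] related the error to the number of neurons. Hahm and Hong [3] did the same for uniform simultaneous approximation. For a smooth non-polynomial activation, they approximate $f\in C^r[-1,1]$ and $f'$ with errors $O(n^{-r})$ and $O(n^{1-r})$ using $n$ neurons.

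With more layers and a suitable activation, the number of neurons need not grow with the accuracy in any dimension. Maiorov and Pinkus [9] derived this from Kolmogorov's theorem [5]. Yarotsky [16] and Shen, Yang and Zhang [14] found elementary activations with the same property. The networks of [9, 14] have $O(d^2)$ distinct neurons. Cheng, Wang and Wang [2] use $d+1$ neurons, with a discontinuous activation or with the error measured in $L^p$. All of these results concern function values only.

Recently B. Li, Yang and Zhang [7] constructed fixed-size networks that approximate every $W^{k+1,\infty}$ function in the $W^{k,\infty}$ norm. Their networks have width of order $4^d(k+d)\binom{d+k}{k}$ and depth $O(k+d)$. They leave open whether the exponential dependence on $d$ can be removed.

We remove it, and for $k\ge3$ we determine the optimal size asymptotically. Let $N(k,d)$ be the least $N$ for which the networks (1.1), with arbitrary $\psi_i\in C^k(\mathbb R)$, are dense in $C^k([-1,1]^d)$. For $d\ge2$, Theorem 3.7 gives

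$$d\le N(1,d)\le Cd\log d,\qquad \frac{d^k}{k\cdot k!}\le N(k,d)\le\frac{d^k}{k\cdot k!}+C_k\,d^{\,k-1+3/(k+1)}\quad(k\ge2).$$

One analytic sigmoid attains these numbers. The same orders of growth hold for every smooth staircase, and for the smooth activation used in [7]. We do not bound the size of the weights. The logarithmic gap for $k=1$ and the leading constant for $k=2$ remain open.

The lower bound says that one neuron can account for at most $k$ derivatives at a point. The difficulty is to attain this at all points at once. A neuron that stores data for many small cubes behaves wildly in the gaps between them. The usual remedy repeats the whole construction on at least $d+1$ shifted grids, which multiplies the size accordingly. We instead give different grids to different groups of derivatives, so that only a few groups fail at any point, and we repair only those. Fast polynomial arithmetic lets us operate $R$ grids with $O(R+d\log d)$ neurons instead of $Rd$.

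Shifted grids and addresses come from [5], and the universal activation follows [9]. Storing numbers by means of Kronecker's theorem comes from [14, 16], and storing Taylor coefficients from [7]. We also use the divided differences of [3, 10] and erasure decoding of Reed–Solomon codes [13]. The lower bound is a dimension count in the manner of Hilbert and Ostrowski [11].

## 2. Preliminaries

Let $k\ge1$ and $d\ge2$ be integers, and let $I=[-1,1]$. In neuron counts, $C$ and $O(\cdot)$ involve absolute constants, while $C_k$ and $O_k(\cdot)$ may depend on $k$. We write $N_\psi(k,d)$ for the least $N$ such that the networks (1.1) with all $\psi_i=\psi$ are dense in $C^k(I^d)$.

For $V\subset\{1,\dots,d\}$, let $\Pi_j(V)$ be the space of polynomials of degree at most $j$ in the variables indexed by $V$. Let $H_j(V)$ be its subspace of forms of degree $j$. We omit $V$ when all variables are allowed. We use the following known results.

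**Theorem 2.1.**

(1) (Corominas and Sunyer Balaguer; see [12, Section 3]) *If $\sigma\in C^\infty(\mathbb R)$ is not a polynomial, there is a point $b$ with $\sigma^{(i)}(b)\ne0$ for all $i\ge0$.*

(2) ([15]) *For $\psi_0\in C^\infty(\mathbb R)$ and a continuous function $\eta>0$, there is a real analytic $\psi$ such that $|\psi^{(i)}(t)-\psi_0^{(i)}(t)|<\eta(t)$ whenever $0\le i\le1/\eta(t)$.*

(3) ([1, Chapter 2]) *Suppose that affine operations are free. From the coefficients of univariate polynomials $A,B$ of degree at most $n$, one can compute each of the following with $O(n)$ multiplications and no divisions: the product $AB$; the first $n$ Taylor coefficients of $A/B$, if $B(0)=1$; the quotient and remainder of $A$ by $B$, if $B$ is monic of a given degree.*

(4) ([4]) *If $d\ge3$ and $s(k+1)\ge\binom{d+k}{k}$, then no nonzero element of $\Pi_k$ vanishes on $s$ general lines in $\mathbb R^d$.*

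Fix a nonnegative $\phi\in C^\infty(\mathbb R)$ such that

$$\phi=1\text{ on }[-\tfrac14,\tfrac14],\qquad \phi(t)=0\text{ for }|t|\ge\tfrac34,\qquad\sum_{j\in\mathbb Z}\phi(t-j)=1.\tag{2.1}$$

A *table* is a function $\sum_ja_j\phi(t-j)$. It takes the value $a_j$ near the integer $j$. For $\epsilon=0,1$, let $c_\epsilon$ be the table $\sum_{j\equiv\epsilon\,(2)}\phi(t-j)$.

A neuron is *elementary* if its activation is a table or $t^2$. A multiplication costs two elementary neurons. Let $E(k,d)$ be the least $N$ for which networks of $N$ elementary neurons are dense in $C^k(I^d)$. Clearly $N(k,d)\le E(k,d)$. Our bounds for $E(k,d)$ will hold for every choice of $\phi$.

A *smooth staircase* is a nondecreasing $\sigma\in C^\infty(\mathbb R)$ with $\sigma(t+1)=\sigma(t)+1$ and $\sigma=0$ on $[-\frac14,\frac14]$.

**Lemma 2.2.** (1) *There is a strictly increasing real analytic $\psi$, with limits $0$ and $1$ at $-\infty$ and $+\infty$, such that $N_\psi(k,d)=N(k,d)$ for all $k,d$.*

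(2) *For every smooth staircase $\sigma$ there is a choice of $\phi$ such that $N_\sigma(k,d)\le CE(k,d)$.*

*Proof.* Composition is continuous in $C^k$. Hence we may replace an activation by a network that approximates it in $C^k$ on a large compact interval. Affine terms in the replacement are absorbed by the later $A_i$.

(1) Let $p_1,p_2,\dots$ list each polynomial with rational coefficients infinitely often. There is a smooth $\psi_0$ with $\psi_0'>0$ and limits $0$ and $1$ such that

$$\psi_0(3j+t)=\alpha_j+\beta_jt+\gamma_jp_j(t)\quad(t\in I),\qquad\gamma_j>0.$$

Indeed, choose $\beta_j,\gamma_j$ so that $0<\beta_j+\gamma_jp_j'<2^{-j}$ on $I$, extend these derivatives to a positive smooth integrable function, integrate, and normalize.

Apply Theorem 2.1(2) with a function $\eta\le\min(1,\psi_0'/2)$ that tends to zero at infinity and is at most $\min(1,\gamma_j)/j$ on $3j+I$. The resulting $\psi$ is strictly increasing and has the required limits. Every $C^k$ function on a compact interval is then a $C^k$ limit of functions $A\psi(at+b)+Bt+D$. Thus each neuron can be replaced by one $\psi$-neuron.

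(2) Take $b$ from Theorem 2.1(1). As $\delta\to0$, the divided difference

$$\frac{\sigma(b+\delta t)-2\sigma(b)+\sigma(b-\delta t)}{\delta^2\sigma''(b)}$$

tends to $t^2$ in $C^k$ on compact intervals. It remains to treat tables.

The function $\sigma_*(t)=\sigma(\frac12\sigma(t)+\frac14)$ is nondecreasing, equals $i$ on $[2i-\frac54,2i+\frac14]$, and satisfies $\sigma_*(t+2)=\sigma_*(t)+1$. Define $\phi(t)=\sigma_*(t+1)-\sigma_*(t)$ on $I$, and $\phi=0$ elsewhere. Then (2.1) holds, and $c_\epsilon(t)=\sigma_*(t+1-\epsilon)-\sigma_*(t-\epsilon)$. Moreover, $\epsilon+2\sigma_*(t-\epsilon-\frac12)$ equals $j$ when $j\equiv\epsilon\pmod2$ and $|t-j|\le\frac34$. Therefore, for any $g$,

$$\sum_jg(j)\phi(t-j)=\sum_{\epsilon=0}^1c_\epsilon(t)\,g\big(\epsilon+2\sigma_*(t-\epsilon-\tfrac12)\big).$$

So it suffices to approximate prescribed values $a_j$, on a finite set $J$ of integers, by a $\sigma$-network $g$ of bounded size. We use

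$$g(t)=A\,\omega\big(\lambda\sigma(b+\delta t)\big),\qquad\omega(t)=t-\sigma(t),\qquad A>4\max|a_j|.$$

The function $\omega$ has period $1$ and equals $t$ on $[-\frac14,\frac14]$. Put $v=(\sigma(b+\delta j))_{j\in J}$. We must place $\lambda v$ in a given neighborhood $U$ of $(a_j/A)$ in $(\mathbb R/\mathbb Z)^J$.

Choose a real trigonometric polynomial $P$ that has positive mean and is negative outside $U$. If $\nu\neq0$ is a frequency of $P$, the $i$th derivative of $\nu\cdot v$ at $\delta=0$ is $\sigma^{(i)}(b)\sum_j\nu_jj^i$. This is nonzero for some $i<|J|$. Hence, for small $\delta\ne0$, none of the finitely many numbers $\nu\cdot v$ vanishes. The mean of $P(\lambda v)$ over $\lambda\in\mathbb R$ then equals the mean of $P$. Thus $\lambda v\in U$ for some $\lambda$. $\square$

We now introduce $R$ shifted grids, indexed by $r=0,\dots,R-1$. Put

$$\Gamma_r=\{t:|Rt-j|<\tfrac14\text{ for some }j\equiv r\ (\mathrm{mod}\ R)\},$$

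$$\rho_r(t)=\sum_{j\equiv r\,(R)}\phi(Rt-j),\qquad s_r(t)=\sum_j\Big\lfloor\frac{j-r}R\Big\rfloor\phi(Rt-j-\tfrac12).$$

Then $\rho_r=1$ on $\Gamma_r$, and $s_r(t)=\lfloor t-r/R\rfloor$ outside $\Gamma_r$. Also,

$$s_r(t)-s_{r+1}(t)=\rho_r\big(t-\tfrac1{2R}\big).\tag{2.2}$$

The *gap* of grid $r$ is the open set of $y\in\mathbb R^d$ with some $y_p\in\Gamma_r$. Its complement consists of the closed cubes

$$Q_{r,n}=n+\Big[\frac{r+1/4}R,\ 1+\frac{r-1/4}R\Big]^d,\qquad n\in\mathbb Z^d.$$

Distinct cubes of one grid are at least $1/(2R)$ apart in the maximum norm. On $Q_{r,n}$ we have $s_r(y_p)=n_p$ and $|y_p-n_p|\le2$.

For $\epsilon=0,1$, choose a function $\zeta_\epsilon$ such that

$$\zeta_\epsilon(t)=j\bmod R\quad\text{whenever }j\equiv\epsilon\ (\mathrm{mod}\ 2)\text{ and }|Rt-j|\le\tfrac78.\tag{2.3}$$

One table applied to $8Rt$ does this. Finally, let $L_0,\dots,L_{R-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,R-1$.

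**Lemma 2.3.** *From variable inputs $y,a\in\mathbb R^d$ and $v\in\mathbb R^R$, a network of $O(R+d\log d)$ elementary neurons computes*

(1) *the $2d$ numbers $\sum_rv_rL_r(\zeta_\epsilon(y_p))$;*

(2) *the vectors $Ma$ and $M^Tv$, where $M$ is either of the $R\times d$ matrices $(\rho_r(y_p))$ and $(s_r(y_p))$.*

*Proof.* Let $t_1,\dots,t_{2d}$ be the numbers $\zeta_\epsilon(y_p)$. We use the standard product tree [1, Chapter 3]. Multiply the factors $X-t_i$ along a balanced binary tree. Then reduce $\sum_rv_rL_r(X)$ modulo these products, from the root down to the leaves. By Theorem 2.1(3), the reduction at the root costs $O(R+d)$, and each level costs $O(d)$. This proves (1).

For variable numbers $b_i$, add the fractions $b_i/(1-t_iX)$ along the same tree and expand the sum to $R$ terms. This gives $\sum_ib_it_i^j$ for all $j<R$, and hence $\sum_ib_iL_r(t_i)$ for all $r$, at the same cost. By (2.3),

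$$\rho_r(y_p)=\sum_{\epsilon=0}^1c_\epsilon(Ry_p)L_r(\zeta_\epsilon(y_p)).$$

The two computations therefore give (2) for the first matrix. The second matrix follows from (2.2), since partial sums are affine and the numbers $s_0(y_p)$ cost $d$ tables. $\square$

A point lies in at most $d$ of the gaps. The next lemma recovers data from the remaining grids.

**Lemma 2.4.** *Let $R=d+e$ with $e\ge1$, and identify $w\in\mathbb R^e$ with the polynomial $w(X)=\sum_{i=1}^ew_iX^{i-1}$. There are smooth $\mathbb Z^d$-periodic maps $\chi_r:\mathbb R^d\to\mathbb R^e$ such that $\chi_r=0$ on the gap of grid $r$ and*

$$\sum_rw(r)\chi_r(y)=w\qquad(w\in\mathbb R^e,\ y\in\mathbb R^d).\tag{2.4}$$

*The map $(y,v)\mapsto\sum_rv_r\chi_r(y)$ costs $O(R+d\log d)$ elementary neurons. If $e=1$, then $\sum_r\chi_r=1$, and all the $\chi_r$ together cost $O(d\log d)$ elementary neurons.*

*Proof.* The function $\mu(t)=\sum_rr\rho_r(t)$ is a table applied to $Rt$. It has period $1$ and equals $r$ on $\Gamma_r$. Put $\Lambda_y(X)=\prod_p(X-\mu(y_p))$. Let $\chi_r(y)$ be the quotient in the Euclidean division of $\Lambda_y(r)L_r(X)$ by $\Lambda_y(X)$. It has degree less than $e$, and its coefficients are polynomials in the $\mu(y_p)$. It vanishes on the gap of grid $r$, because $\Lambda_y(r)=0$ there.

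Since $\deg(w\Lambda_y)<R$, we have $\sum_rw(r)\Lambda_y(r)L_r=w\Lambda_y$. This gives (2.4). The computation uses one product tree, $R$ multiplications and one polynomial division. If $e=1$, then $\chi_r(y)=\Lambda_y(r)/\prod_{j\ne r}(r-j)$, which is linear in the coefficients of $\Lambda_y$. $\square$

We close this section with conventions for the constructions. Polynomials are dense in $C^k(I^d)$, so the target $f$ will be a polynomial. For small $h>0$, put $y=x/h$ and $f_h(y)=f(hy)$. Only the finitely many cubes within a bounded distance of $h^{-1}I^d$ will matter.

A function of $y$ is *negligible* on a set if its derivatives of orders $0,\dots,k$ are bounded there by a constant times $h^{k+1}$. The constant may depend on $f,k,d$ and $\phi$, but not on $h$ or on the cube considered. Multiplication by a fixed smooth periodic function preserves negligibility. If $F-f_h$ is negligible on $h^{-1}I^d$, then

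$$\|F(\cdot/h)-f\|_{C^k(I^d)}\to0\qquad(h\to0).$$

Thus it suffices to construct such an $F$ with a number of neurons independent of $f$ and $h$.

The *address* for grid $r$ is $u_r(y)=\sum_pK^ps_r(y_p)$. We choose the integer $K$ so large that $u_r$ takes distinct integer values on the relevant cubes of that grid. By Lemma 2.3, all $R$ addresses cost $O(R+d\log d)$ elementary neurons. We use them in two ways.

**(A)** One table applied to $u_r$ takes any prescribed constant value on each cube $Q_{r,n}$.

**(B)** Put $\xi_p=h(y_p-s_r(y_p))$, and fix a linear form $\ell$. Given univariate polynomials $g_n$ of degree at most $k$, one neuron $g(u_r+\ell(\xi))$ equals $g_n(\ell(\xi))$ on each $Q_{r,n}$. Indeed, $|\ell(\xi)|<\frac14$ on the cubes when $h$ is small, so the smooth function $g$ is prescribed on disjoint intervals. By (A), the same values on the cubes can also be obtained with $O(k)$ elementary neurons.

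In both cases the output is smooth everywhere, but we have no bound for it in the gap.

## 3. Main results

We begin with the lower bound.

**Theorem 3.1.** $N(k,d)\ge\frac1k\left(\binom{d+k}{k}-1\right).$

*Proof.* Let $D=\binom{d+k}k-1$ be the number of partial derivatives of orders $1,\dots,k$. Suppose that $Nk<D$. Let $W$ be the total number of coefficients of $A_1,\dots,A_{N+1}$. Fix $P$ distinct interior points of $I^d$, where $PD>W+PNk$.

Consider the vector of the $PD$ derivatives of a network at these points. By the chain rule, it is a fixed polynomial function of the $W$ coefficients and of $PNk$ further numbers. These are the values of $\psi_i^{(j)}$, $1\le j\le k$, at the inputs that neuron $i$ receives at the $P$ points.

There are more components than variables, so the components satisfy a nonzero polynomial relation. This relation persists under $C^k$ limits. But every vector in $\mathbb R^{PD}$ is the vector of derivatives of some smooth function. Hence the networks are not dense. $\square$

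The next lemma joins local approximations. It uses $d+1$ coefficients for each function in its list, so the list must be kept short.

**Lemma 3.2.** *Let $\kappa\ge1$ be independent of $h$, and suppose that smooth functions $Z_1,\dots,Z_J$ of $y$ have been computed. Assume that on every axis-parallel cube of side at most $1/\kappa$ meeting $h^{-1}I^d$, the function $f_h$ differs from some linear combination of the $Z_j$ by a negligible function. Then $O(dJ+d\log d)$ further elementary neurons compute an $F$ such that $F-f_h$ is negligible on $h^{-1}I^d$.*

*Proof.* Use $d+1$ grids in the variable $\kappa y$, and apply Lemma 2.4 with $e=1$. By (A), one table $a_{rj}(y)$ supplies the coefficient of $Z_j$ on all cubes of grid $r$. Put

$$F(y)=\sum_r\chi_r(\kappa y)\sum_ja_{rj}(y)Z_j(y).$$

Then $F-f_h=\sum_r\chi_r(\kappa y)\big(\sum_ja_{rj}Z_j-f_h\big)$. Each summand vanishes on the gap of its grid and is negligible on the cubes. $\square$

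Taking for the $Z_j$ all monomials of degree at most $k$, and using Taylor's theorem, we obtain

$$E(k,d)\le Cd\binom{d+k}k.\tag{3.1}$$

With general activations we can save a factor $k$.

**Theorem 3.3.** $N(k,d)\le\frac{Cd}k\binom{d+k}k.$

*Proof.* There are $s\le\frac Ck\binom{d+k}k$ lines $a_i+\mathbb Rl_i$ on whose union no nonzero element of $\Pi_k$ vanishes. For $d\ge3$ this is Theorem 2.1(4). For $d=2$, any $k+1$ distinct lines will do.

For $p\in\Pi_k$,

$$p(\partial)\big[e^{a_i\cdot\xi}(l_i\cdot\xi)^j\big]_{\xi=0}=\frac{d^j}{dt^j}p(a_i+tl_i)\Big|_{t=0}.$$

By duality, the Taylor polynomials of degree $k$ of the functions $e^{a_i\cdot\xi}(l_i\cdot\xi)^j$, $0\le j\le k$, span $\Pi_k$. Hence $f(hn+\xi)$ agrees to order $k$ at $\xi=0$ with a sum $\sum_ie^{a_i\cdot\xi}g_{i,n}(l_i\cdot\xi)$, where the $g_{i,n}$ have degree at most $k$ and bounded coefficients.

Use $d+1$ grids. By (B), $O(d+s)$ neurons for each grid give an $F_r$ such that $F_r-f_h$ is negligible on its cubes. Take $F=\sum_r\chi_rF_r$. Since $dk\le\binom{d+k}k$, the total is as stated. $\square$

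We next reduce the factor $d$ in Theorem 3.3. We first treat a function and its first derivatives, which is the case considered in [3].

**Theorem 3.4.** $E(1,d)\le Cd\log d.$

*Proof.* First use $2d$ grids and Lemma 2.4 with $e=d$. Regard $\nabla f_h(n)$ as a polynomial, as in that lemma. By (A), one table $v_r(y)$ equals $\nabla f_h(n)(r)$ on each $Q_{r,n}$. The vector $G=\sum_rv_r\chi_r$ costs $O(d\log d)$ elementary neurons. By (2.4),

$$G(y)-\nabla f_h(y)=\sum_r\big(v_r(y)-\nabla f_h(y)(r)\big)\chi_r(y).$$

Each summand vanishes on its gap. It is negligible on its cubes, because the second derivatives of $f_h$ have size $h^2$. So $G-\nabla f_h$ is negligible.

Now use $d+1$ grids, and let $\chi_r$ be the scalar functions of Lemma 2.4 with $e=1$. Let $a_r(y)$ be a table equal to $f_h(n)$ on each $Q_{r,n}$. By Lemma 2.3(2), the $d$ numbers $w_p=\sum_r\chi_r(y)s_r(y_p)$ cost $O(d\log d)$ elementary neurons. Put

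$$F=\sum_r\chi_ra_r+G\cdot(y-w).$$

This takes $O(d)$ more multiplications. We have $F-f_h=\sum_r\chi_r\Delta_r$, where

$$\Delta_r(y)=a_r(y)+\sum_pG_p(y)\big(y_p-s_r(y_p)\big)-f_h(y).$$

On $Q_{r,n}$, the function $\Delta_r$ differs negligibly from $f_h(n)+\nabla f_h(y)\cdot(y-n)-f_h(y)$. The latter is negligible by Taylor's theorem. Hence so is $F-f_h$. $\square$

For higher derivatives we want each neuron to store $k$ coefficients of degree $k$. This requires a suitable spanning set of $H_k$.

**Lemma 3.5.** *Let $U$ be a subspace of $H_k$, let $V\subset\{1,\dots,d\}$, and put $e=\dim(U+H_k(V))-\dim U$. There are $\ell_i\in H_1(V)$ and $w_{ij}\in H_{k-j}(V)$, for $1\le i\le\lceil e/k\rceil$ and $1\le j\le k$, such that*

$$U+H_k(V)=U+\operatorname{span}\{w_{ij}\ell_i^j\}.$$

*Proof.* Assume $e>0$. Put $\ell(t)=\sum_{p\in V}t^{(k+1)^p}\xi_p$ and $\gamma(t)=\ell(t)^k$. Distinct monomials in $\xi$ occur in $\gamma(t)$ with distinct powers of $t$, so the curve $\gamma$ spans $H_k(V)$.

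The $e$ coordinates of its image in $(U+H_k(V))/U$ are therefore linearly independent polynomials in $t$. Their Wronskian is nonzero at some $t$. Adjoining $\gamma(t),\gamma'(t),\dots,\gamma^{(k-1)}(t)$ to $U$ thus lowers $e$ by $\min(k,e)$. By Leibniz's rule, $\gamma^{(k-j)}(t)$ is divisible by $\ell(t)^j$. Repeating this step $\lceil e/k\rceil$ times proves the lemma. $\square$

**Theorem 3.6.** *For $k\ge2$,*

$$N(k,d)\le\frac{d^k}{k\cdot k!}+C_k\,d^{\,k-1+3/(k+1)}\qquad\text{and}\qquad E(k,d)\le C_kd^k.$$

*Proof.* By (3.1), we may assume that $d$ is large in terms of $k$. Put $m=\lceil d^{(k-2)/(k+1)}\rceil$. Divide the variables into $q=\lceil d/m\rceil\ge k$ groups of size at most $m$. Let $V_0,\dots,V_{R-1}$, where $R=\binom qk$, be the unions of $k$ groups. We assign grid $r$ to $V_r$.

*Step 1: splitting the forms of degree $k$.* A monomial of degree $k$ involves at most $k$ groups, so $H_k=\sum_rH_k(V_r)$. Apply Lemma 3.5 with $V=V_r$ and $U=\sum_{r'<r}H_k(V_{r'})$. We obtain $\ell_{ri}\in H_1(V_r)$ and $w_{rij}\in H_{k-j}(V_r)$ such that the products $w_{rij}\ell_{ri}^j$ span $H_k$. The number of pairs $(r,i)$ is at most

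$$\frac1k\dim H_k+R.\tag{3.2}$$

Choose linear functionals $c_{rij}$ on $H_k$ such that the maps

$$\pi_rB=\sum_{i,j}c_{rij}(B)\,w_{rij}\ell_{ri}^j\in H_k(V_r)$$

sum to the identity. For $n\in\mathbb Z^d$, put

$$B_n(\xi)=\sum_{|\alpha|=k}\frac{\partial^\alpha f(hn)}{\alpha!}\xi^\alpha,\qquad T_{r,n}(y)=(\pi_rB_n)\big(h(y-n)\big).$$

Note that $T_{r,n}\in\Pi_k(V_r)$.

*Step 2: computing the terms of degree $k$.* Fix $r$, and compute $\xi_p=h(y_p-s_r(y_p))$ for $p\in V_r$. By (B), for each $i$ there is one neuron $z_{ri}$ that equals $\sum_{j=1}^kc_{rij}(B_n)\ell_{ri}(\xi)^j$ on each $Q_{r,n}$. We call these the *main neurons*. On $Q_{r,n}$, the function

$$\sum_i\Big(\sum_{j=1}^kw_{rij}(\xi)\Big)z_{ri}\tag{3.3}$$

is a polynomial in $\xi$ with bounded coefficients. Since $w_{rij'}\ell_{ri}^j$ has degree $k-j'+j$, its part of degree $k$ is $\pi_rB_n$.

By (A), tables supply the coefficients of its terms of degree less than $k$. Subtract those terms from (3.3), and call the result $W_r$. Apart from $\pi_rB_n$, only terms of degree at least $k+1$ in $\xi=h(y-n)$ remain. Thus

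$$W_r-T_{r,n}\text{ is negligible on }Q_{r,n}.\tag{3.4}$$

The $w_{rij}$ are fixed polynomials of degree less than $k$. So $W_r$ is a sum of monomials $\xi^\gamma\in\Pi_{k-1}(V_r)$, each multiplied by a fixed linear combination of the $z_{ri}$ and one table. Apart from the address and the main neurons, $W_r$ costs $O_k(m^{k-1})$ elementary neurons.

Put

$$\theta_r(y)=\phi\Big(\sum_p\rho_r(y_p)\Big),\qquad W=\sum_r\theta_rW_r.$$

Each $\theta_r$ is smooth, periodic, and zero on the gap of grid $r$. By Lemma 2.3, all the $\theta_r$ and $u_r$ cost $O(R+d\log d)$ elementary neurons.

*Step 3: functions for repairing the gaps.* Let $y_{V_r}\in\mathbb R^{km}$ list the variables indexed by $V_r$, padded with zeros. For each of the $2d$ pairs $(p,\epsilon)$, compute

$$\vartheta_{p\epsilon}=\sum_r\theta_rL_r(\zeta_\epsilon(y_p)),\qquad\eta_{p\epsilon}=\sum_ry_{V_r}L_r(\zeta_\epsilon(y_p)).$$

This takes $km+1$ applications of Lemma 2.3(1). Then compute the $O_k(dm^k)$ functions

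$$\eta_{p\epsilon}^{\,\beta},\qquad\vartheta_{p\epsilon}\,\eta_{p\epsilon}^{\,\beta}\qquad(|\beta|\le k).\tag{3.5}$$

On a set where $\zeta_\epsilon(y_p)=r$, we have $\vartheta_{p\epsilon}=\theta_r$ and $\eta_{p\epsilon}=y_{V_r}$. On such a set, the span of (3.5) contains $\Pi_k(V_r)$ and $\theta_r\Pi_k(V_r)$.

*Step 4: the terms of degree $k-1$.* For a multi-index $\gamma$ with $|\gamma|=k-1$, call the set of groups that it involves its *type*. There are $O_k(q^{k-1})$ types. For a type $\tau$, let $\mathcal R_\tau$ be the set of $r$ such that $V_r$ contains all groups in $\tau$. Fix one element $r(\tau)\in\mathcal R_\tau$.

Given lattice points $n_r$, define for each $\gamma$ of type $\tau$

$$b_\gamma=\frac1{\gamma!}\,\partial^\gamma\Big(f_h-\sum_rT_{r,n_r}\Big)(n_{r(\tau)}).\tag{3.6}$$

If $r\notin\mathcal R_\tau$, then $\partial^\gamma T_{r,n_r}=0$. So $b_\gamma$ depends only on $(n_r)_{r\in\mathcal R_\tau}$. A suitable integer combination of the addresses $u_r$, $r\in\mathcal R_\tau$, distinguishes the finitely many relevant tuples. Hence one table $\widehat b_\gamma(y)$ equals $b_\gamma$ on each intersection $\bigcap_{r\in\mathcal R_\tau}Q_{r,n_r}$. Put

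$$Y_\tau(y)=\sum_{\gamma\text{ of type }\tau}\widehat b_\gamma(y)\,y^\gamma.$$

All the $Y_\tau$, together with the monomials of lower degree, cost $O_k(d^{k-1})$ elementary neurons.

*Step 5: the local approximation.* Let $Z_1,\dots,Z_J$ consist of $W$, the functions (3.5), the $Y_\tau$, and the monomials of degree at most $k-2$. Then

$$J=O_k(dm^k+q^{k-1}+d^{k-2}).$$

We check the hypothesis of Lemma 3.2 with $\kappa=8R$. Let $Q$ be a cube of side at most $1/(8R)$, and let $\mathcal Z$ be the span of the restrictions of the $Z_j$ to $Q$.

Call $r$ *bad* if $\theta_r$ is not identically $1$ on $Q$. In that case, some point of $Q$ satisfies $|Ry_p-j|<\frac34$ for some $p$ and some $j\equiv r\pmod R$. Then $|Ry_p-j|<\frac78$ throughout $Q$. By (2.3) and Step 3,

$$\Pi_k(V_r)+\theta_r\Pi_k(V_r)\subset\mathcal Z\qquad\text{for every bad }r.\tag{3.7}$$

The cube $Q$ meets at most one cube of grid $r$. Let $n_r$ be its label. If it meets none, let $n_r$ be any lattice point within distance $2$ of $Q$ in the maximum norm. If $r$ is not bad, then $Q$ misses the gap, so $Q\subset Q_{r,n_r}$.

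Put $T=\sum_rT_{r,n_r}$. Since $\theta_r$ vanishes on its gap, (3.4) shows that $W-\sum_r\theta_rT_{r,n_r}$ is negligible on $Q$. By (3.7), the sum $\sum_r(1-\theta_r)T_{r,n_r}$ belongs to $\mathcal Z$. Thus $T$ differs negligibly from an element of $\mathcal Z$.

Next put $P=\sum_{|\gamma|=k-1}b_\gamma y^\gamma$, with $b_\gamma$ as in (3.6). Consider the part of $P$ of type $\tau$. If $\mathcal R_\tau$ contains no bad index, this part equals $Y_\tau$ on $Q$. If $\mathcal R_\tau$ contains a bad $r$, this part lies in $\Pi_k(V_r)$, and (3.7) applies. Therefore $P\in\mathcal Z$.

Finally, consider $g=f_h-T-P$ on a cube of bounded side containing $Q$ and all the $n_r$. For $|\alpha|=k$,

$$\partial^\alpha g(y)=h^k\Big(\partial^\alpha f(hy)-\sum_r\partial^\alpha\pi_rB_{n_r}\Big).$$

Each $B_{n_r}$ differs from the Taylor form of degree $k$ of $f$ at $hy$ by at most a constant times $h$. Since $\sum_r\pi_r$ is the identity, these derivatives are bounded by a constant times $h^{k+1}$.

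By (3.6), each derivative of $g$ of order $k-1$ vanishes at one of the points $n_r$. It therefore obeys the same bound. Taylor's theorem now shows that $g$ differs negligibly on $Q$ from an element of $\Pi_{k-2}\subset\mathcal Z$. Hence $f_h=T+P+g$ satisfies the hypothesis of Lemma 3.2.

*Step 6: counting.* Steps 2–4 and Lemma 3.2 use the main neurons and

$$O_k\big(Rm^{k-1}+m(R+d\log d)+d^{k-1}+dJ\big)=O_k\Big(\frac{d^k}m+d^2m^k\Big)=O_k\big(d^{\,k-1+3/(k+1)}\big)$$

elementary neurons. Since $\dim H_k=d^k/k!+O_k(d^{k-1})$, the first assertion follows from (3.2). By (B), each main neuron can be replaced by $O(k)$ elementary ones, which gives the second. $\square$

We can now state the main theorem.

**Theorem 3.7.** *There is a strictly increasing real analytic sigmoidal function $\psi$ such that $N_\psi(k,d)=N(k,d)$ for all $k\ge1$ and $d\ge2$. These numbers satisfy the following estimates.*

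(1) *For $k=1$, we have $d\le N(1,d)\le Cd\log d$.*

(2) *For $k\ge2$,*

$$\frac{d^k}{k\cdot k!}\le N(k,d)\le\frac{d^k}{k\cdot k!}+C_k\,d^{\,k-1+3/(k+1)}.$$

*In particular, $N(2,d)$ has order $d^2$, and $N(k,d)\sim d^k/(k\cdot k!)$ as $d\to\infty$ for each fixed $k\ge3$.*

(3) *For all $k$ and $d$,*

$$\frac1k\left(\binom{d+k}k-1\right)\le N(k,d)\le\frac{Cd}k\binom{d+k}k.$$

*Moreover, every smooth staircase $\sigma$ satisfies $N_\sigma(1,d)\le Cd\log d$, and $N_\sigma(k,d)\le C_kd^k$ for $k\ge2$.*

*Proof.* The lower bounds follow from Theorem 3.1. The upper bounds follow from Theorems 3.3, 3.4 and 3.6. The statements about $\psi$ and $\sigma$ follow from Lemma 2.2 and the bounds for $E(k,d)$. $\square$

**Remark 3.8.** On a half-line, the activation $\mathrm{DUAF}_\infty$ of [7] is an affine function plus a translated and reflected smooth staircase. On a compact interval, one such neuron therefore reproduces one staircase neuron up to an affine term. So the last assertion of Theorem 3.7 holds for $\mathrm{DUAF}_\infty$ as well.

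This activation also equals the identity on an interval. Hence a network (1.1) can be rewritten without skip connections, with width at most $N+d$ and at most $N$ hidden layers. For this activation and fixed $k$, the exponential width in [7] can thus be replaced by $O(d\log d)$ if $k=1$ and by $O_k(d^k)$ if $k\ge2$, with depth polynomial in $d$.
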